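# The number of hidden neurons in convolutional neural networks with a sigmoidal function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many hidden neurons a convolutional neural network (CNN) needs to approximate all functions of smoothness $r$ in $n$ variables within $\varepsilon$. Kernel lengths, strides and overlaps affect the order only through the receptive field $R$ below the last hidden layer. If $R<n$, the last hidden layer needs $\Theta(\varepsilon^{-(n-R)/r}/\log(1/\varepsilon))$ logistic or ReLU neurons, however large the earlier layers and the weights may be. The case $R=1$ gives the exact order of the number of terms in an approximate Kolmogorov superposition with such an outer function. For logistic networks with at least three hidden layers and polynomially bounded weights, we also find the total number of neurons as a joint function of the accuracy, the receptive field and the number of channels.

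## 1 Introduction

A CNN that solves an inverse problem serves as an approximation of the map from data to solutions. A density theorem says that such an approximation exists, but choosing between architectures requires knowing its size. Chang [1] studied sigmoidal CNNs with non-overlapping and overlapping kernels. That paper closes by asking for an accurate count of the hidden neurons, and suggests Kolmogorov's representation theorem as a guide. Here we answer the question for Hölder classes.

The networks are cascades of $M$ blocks. Block $i$ has kernel length $k_i$ and stride $s_i\le k_i$. It maps a sequence of $n_{i-1}$ vectors in $\mathbb R^{c_{i-1}}$ to a sequence of $n_i=(n_{i-1}-k_i)/s_i+1$ vectors in $\mathbb R^{c_i}$, by applying one map
$$z\mapsto B_i\,\varphi(A_iz+b_i)+b_i'$$
to windows of $k_i$ consecutive entries, taken $s_i$ apart. Here $n_0=n$ and $n_M=c_0=c_M=1$. As in [1], the $q_i$ rows of $A_i$ are the *hidden neurons* of the block. The numbers $c_i$ count *channels*. The activation $\varphi$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The logistic function is $\sigma(t)=1/(1+e^{-t})$.

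Each position in the output of block $M-1$ depends on an interval of
$$R=1+\sum_{i<M}(k_i-1)s_1\cdots s_{i-1}$$
inputs. We call $R$ the *receptive field*. A non-overlapping CNN has $s_i=k_i$ and $R=n/k_M$.

The networks in [1] have one channel. We allow more, because the density theorem stated there fails with one channel. Suppose $2\le k_1=s_1<n$ and $\varphi$ is continuous. By the Borsuk–Ulam theorem, the first block takes the same value at two points of $[0,1]^{k_1}$ at distance $1$. Hence the distance between the first two input windows cannot be approximated uniformly with error below $1/2$.

Let $d=\lceil r\rceil-1$. The Hölder ball $\mathcal H^r$ consists of the functions on $[0,1]^n$ whose derivatives of order at most $d$ are bounded by $1$ and whose derivatives of order $d$ are $(r-d)$-Hölder with constant $1$. A class *approximates $\mathcal H^r$ within $\varepsilon$* if every $f\in\mathcal H^r$ is within $\varepsilon$ of a member of the class. We prove upper bounds in the uniform norm and lower bounds in $L^1$, so the results hold in every $L^p$, $1\le p\le\infty$. Throughout, $\varepsilon$ is sufficiently small and
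$$H=\varepsilon^{-n/r}.$$

For fully connected networks much is known. With one hidden logistic layer and integer $r$, $O(H)$ neurons suffice [2] and $\Omega(H/\log H)$ are necessary [3]. With a sufficiently large fixed number of ReLU layers, the optimal width has order $(H/\log H)^{1/2}$. This was shown by Shen, Yang and Zhang [4] for $r\le1$ and by Nagler [5] for all $r$; see [6, 7] for other activations. The rates for CNNs in [8, 9, 10] are obtained by simulating fully connected networks, and do not measure the cost of a restricted receptive field. Sharir and Shashua [11] proved an exponential advantage of overlaps for exact representation by convolutional arithmetic circuits. Their rank method does not apply to logistic or ReLU units, since one such unit can already have full rank.

To isolate the effect of the receptive field, we give the earlier layers unlimited power. Let $\mathcal W$ be a family of subsets covering $\{1,\dots,n\}$, and consider the sums
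$$F(x)=a_0+\sum_{j=1}^q a_j\,\varphi\Big(\sum_{W\in\mathcal W}u_{j,W}(x_W)\Big).\tag{1}$$
Every CNN has this form with $q=q_M$ and with $\mathcal W$ the intervals above. Conversely, suppose $M\ge2$ and $\varphi$ is continuous and not a polynomial. Then every such sum with continuous inner functions $u_{j,W}$ is a uniform limit of CNNs with $q_M=q$. Indeed, by [12], the first $M-2$ blocks can approximately copy their inputs, and block $M-1$ can approximate each inner function on its own channel.

**Theorem 1.** *Let $n\ge2$ and $r>0$, and let the largest member of $\mathcal W$ have $R<n$ elements. Let $q(\varepsilon)$ be the least $q$ for which the sums (1) approximate $\mathcal H^r$ within $\varepsilon$.*

*(a) If $\varphi$ is any bounded sigmoidal function, or the ReLU, then*
$$q(\varepsilon)\le C\,\frac{\varepsilon^{-(n-R)/r}}{\log(1/\varepsilon)},$$
*and this is achieved with continuous inner functions and $|a_j|\le C$.*

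*(b) If $\varphi$ is logistic, or piecewise polynomial with finitely many pieces, then*
$$q(\varepsilon)\ge C^{-1}\,\frac{\varepsilon^{-(n-R)/r}}{\log(1/\varepsilon)},$$
*even with arbitrary measurable inner functions and arbitrary real $a_j$. The same bound holds for every monotone sigmoidal $\varphi$ if one requires $\sum_j|a_j|\le\varepsilon^{-A}$ for a fixed $A>0$.*

The proof is in Section 2. Since $\mathcal W$ is arbitrary, the theorem also covers the receptive fields that arise from images, dilation and pooling. Part (b) needs some hypothesis on $\varphi$ or on the weights: with the special sigmoid of Maiorov and Pinkus [13], a bounded number of terms suffices.

For $R=1$, the sums (1) are the approximate Kolmogorov superpositions of Kůrková [14]. Her construction uses order $\varepsilon^{-(n+2)}$ outer neurons for Lipschitz functions. Theorem 1 shows that, for the logistic function, the true order is $\varepsilon^{-(n-1)}/\log(1/\varepsilon)$.

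Theorem 1 charges nothing for the earlier layers. Our second theorem counts all hidden neurons and also limits the channels.

**Theorem 2.** *Let $n\ge3$, $r>0$ and $\varphi=\sigma$. Fix any kernel lengths and strides with $M\ge3$, and any sufficiently large constant $A$. Consider the CNNs with at most $c$ channels in each block whose weights and biases have absolute sum at most $\varepsilon^{-A}$. Let $N(\varepsilon,c)$ be the least total number of hidden neurons with which they approximate $\mathcal H^r$ within $\varepsilon$. Then, uniformly in $12n\le c\le\infty$,*
$$N(\varepsilon,c)\asymp\frac{H}{c\log H}+\frac{H^{1-R/n}}{\log H}+\Big(\frac{H}{\log H}\Big)^{1/2}.\tag{2}$$
*If $R<n/2$ and $c=\infty$, the same order holds with no restriction on the weights.*

The proof is in Section 3. The third term is the familiar fully connected order. The first two are the costs of limited channels and of a limited receptive field. In particular, a non-overlapping CNN whose last kernel has length $k\ge3$ needs order $H^{1-1/k}/\log H$ neurons. This is polynomially more than the fully connected order, and no number of earlier layers can reduce it.

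The closest earlier result to Theorem 1 is discrete. An $L\times L$ Boolean matrix is a linear combination of $O(L/\log L)$ matrices of the form $\mathbf 1[u(x)=v(y)]$, and this order is optimal [15, 16, 17]. Our lower bounds use standard counting, as in [3, 17]. The main work is in the upper bounds, which must keep the logarithmic saving at every point of the cube, for every smoothness and every number of channels. We borrow multiscale coding of piecewise polynomials, used for networks in [18], and the formation of products by finite differences [2].

## 2 Proof of Theorem 1

Constants may depend on $n$, $r$, $\varphi$, $A$ and the architecture, but never on $\varepsilon$, $c$ or the target function. We write $\operatorname{ent}$ for the binary entropy function. A set of size $S$ has at most $2^{\operatorname{ent}(\theta)S}$ subsets of size at most $\theta S$, for $\theta\le1/2$.

We begin with the counting lemma behind both lower bounds. For an integer $L$, let $X$ be the set of centres of the $L^n$ grid cubes of side $1/L$, and let $V=[-\frac1{4L},\frac1{4L}]^n$.

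**Lemma 3.** *There is $L\asymp\varepsilon^{-1/r}$ with the following property. If a class $\mathcal G$ approximates $\mathcal H^r$ within $2\varepsilon$ in $L^1$, then $|\mathcal G|\ge2^{L^n/6}$, and there are at least $2^{L^n/6}$ distinct patterns $(\mathbf 1[G(x+v)>0])_{x\in X}$ with $G\in\mathcal G$, $v\in V$.*

**Proof.** Take a smooth $\zeta$ supported in $(-\frac12,\frac12)^n$ and equal to $1$ on $[-\frac14,\frac14]^n$. For a small constant $\kappa$ and every $\tau\in\{\pm1\}^X$, the function
$$f_\tau=\kappa L^{-r}\sum_{x\in X}\tau_x\,\zeta(L(\cdot-x))$$
belongs to $\mathcal H^r$. Let $L$ be the largest integer with $\kappa L^{-r}\ge2^{n+3}\varepsilon$.

If $\tau$ and $\tau'$ differ in more than $L^n/4$ places, then $\|f_\tau-f_{\tau'}\|_1>4\varepsilon$. So one $G$ serves at most $2^{\operatorname{ent}(1/4)L^n}\le2^{5L^n/6}$ vectors $\tau$. This gives the first claim.

If for every $v\in V$ the pattern of $G$ disagrees with $\tau$ in more than $L^n/4$ places, integration over $V$ gives $\|G-f_\tau\|_1>\kappa L^{-r}2^{-n-2}\ge2\varepsilon$. Thus every $\tau$ is within Hamming distance $L^n/4$ of some pattern, and the second claim follows in the same way. ∎

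For the upper bounds, each neuron must carry a logarithmic number of bits. The next lemma provides this with prescribed slopes and without cancellation. It is a version of the logarithmic gain in the VC dimension of unions found by Eisenstat and Angluin [19].

**Lemma 4.** *For every $L\ge2$ there are $q\le CL/\log L$, integers $\mathsf s_1,\dots,\mathsf s_q$ and maps $z,w:\{0,\dots,L-1\}\to\mathbb Z$ such that every $E\subseteq\{0,\dots,L-1\}$ satisfies*
$$\mathbf 1_E=\sum_{j=1}^q\mathbf 1[z-\mathsf s_jw=b_j]$$
*for some integers $b_j=b_j(E)$. All of $z,w,\mathsf s_j,b_j$ are bounded by $CL$.*

**Proof.** Fix a power of two $\rho\le1/4$ with $\operatorname{ent}(2\rho^2)\le\rho/8$. Let $t$ be a large even integer, $P=2^t$ and $q=\rho P$. Let the list $\mathsf s_1,\dots,\mathsf s_q$ contain each integer in $[0,\sqrt P)$ exactly $\rho\sqrt P$ times.

A *line* is a set $\{(w,b+\mathsf sw):w=0,\dots,t-1\}$ with integers $0\le \mathsf s<\sqrt P$ and $0\le b<P$. All $P^{3/2}$ lines lie in the grid $G=\{0,\dots,t-1\}\times\{0,\dots,2P-1\}$.

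Choose $b_1,\dots,b_q$ independently and uniformly from $\{0,\dots,P-1\}$, and let $\ell_j$ have slope $\mathsf s_j$ and intercept $b_j$. Let $U=\bigcup_j\ell_j$, and let $O$ be the set of points that lie on $\ell_j$ for at least two indices $j$. A given point lies on $\ell_j$ with probability at most $1/P$. Hence $\mathbb E|O|\le\rho^2|G|/2$, and $|O|\le2\rho^2|G|$ with probability at least $3/4$.

Two distinct lines share at most one point. So if a line other than the $\ell_j$ lies in $U$, its $t$ points are covered using $t$ distinct indices. For a given line this has probability at most $(q/P)^t\le P^{-2}$. It follows that at least half of the vectors $b$ are *good*, meaning that $|O|\le2\rho^2|G|$ and that $U$ contains no lines except the $\ell_j$.

For good $b$, the set $U$ determines the set of intercepts used with each slope. At most $(\rho\sqrt P)^q$ good vectors therefore have the same union. The number of distinct unions is at least
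$$\tfrac12P^{q/2}=\tfrac12\,2^{\rho|G|/4}.$$
Choose a good vector for each union. There are at most $2^{\rho|G|/8}$ possible sets $O$, so at least $\frac122^{\rho|G|/8}$ of the unions have the same $O$.

By the Sauer–Shelah lemma [20], these unions shatter a set $S$ with $|S|\ge\kappa|G|$, for an absolute constant $\kappa>0$. They all contain $O$, so $S\cap O=\emptyset$. Thus every subset of $S$ is the *disjoint* union of the sets $S\cap\ell_j$ for some $b$. Take the least admissible $t$ with $2\kappa t2^t\ge L$, so that $P\le CL/\log L$, and identify $\{0,\dots,L-1\}$ with $L$ points $(w,z)$ of $S$. ∎

We next fix notation for both upper bounds. Let $J$ be a large integer. We aim at error $O(2^{-rJ})$, so that in the end $2^J\asymp\varepsilon^{-1/r}$. Put
$$D=\lceil\sqrt J\rceil,\qquad J_0=J-D,\qquad \Lambda=2^{\lceil r+1\rceil D},\qquad h_l=J-l+1\quad(J_0\le l\le J).$$

Define $\psi$ to be $0$ on $[0,\frac18]$ and $1$ on $[\frac38,\frac12]$. In between, let it be the affine image of $\sigma(2^J(t-\frac14))$ that makes it continuous. Extend it by $\psi(t+\frac12)=1-\psi(t)$. Then $\psi$ is continuous and $1$-periodic, takes values in $[0,1]$, and vanishes within $1/8$ of the integers. For $e\in\{0,1\}^n$ put
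$$y=\tfrac12x+2^{-J-1}e\in[0,1)^n,\qquad \Psi_e(x)=\prod_{i=1}^n\psi(2^Jy_i),\qquad \xi_l=2^ly-\lfloor2^ly\rfloor .$$
We have $\sum_e\Psi_e=1$. The dependence of $y$ and $\xi_l$ on $e$ is suppressed.

Number the coordinates so that $\{1,\dots,R\}\in\mathcal W$. Put $R_0=\min(R,n-1)$ and fix an integer $0\le m\le R_0J$.

**Definition 5.** The $l$-th binary digit of a coordinate of $y$ has *level* $l$. List the digits of $y_1,\dots,y_{R_0}$ by increasing level, and call the first $m$ of them *address digits*. For $J_0\le l\le J$, split the $nl$ digits of level at most $l$ into three groups:

- the address digits among them, forming a string $\alpha_l$;
- the first $J_0$ digits of $y_n$, forming the integer $\beta=\lfloor2^{J_0}y_n\rfloor$;
- the remaining digits, forming a string $\gamma_l$.

Let $\Gamma_{J_0}$ be the integer with binary digits $\gamma_{J_0}$. For $l>J_0$ put $\Gamma_l=\Lambda\Gamma_{l-1}+d_l$, where $d_l<2^n$ is the integer formed by the digits of level $l$ in $\gamma_l$. For large $J$, the integer $\Gamma_l$ determines $\gamma_l$. It is a sum of functions of single coordinates, and
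$$0\le\Lambda^{l-J}\Gamma_J-\Gamma_l\le2^{n+1}/\Lambda.\tag{3}$$
Since $\Lambda^D=2^{O(J)}$, there is an integer $K=2^{O(J)}$ exceeding all values of all $\Gamma_l$.

Take $z,w,\mathsf s_j$ from Lemma 4 with $L=2^{J_0}$. A *test of level $l$* is an integer-valued function
$$T=\Gamma_l-\Gamma_l(\gamma^*)+K\big(z(\beta)-\mathsf s_jw(\beta)-b(\alpha_l)\big),\tag{4}$$
where $\gamma^*$ is a fixed value of $\gamma_l$ and $b$ is an integer-valued function bounded by $C2^J$. It vanishes exactly when $\gamma_l=\gamma^*$ and $z(\beta)-\mathsf s_jw(\beta)=b(\alpha_l)$.

One test handles all addresses at once through the function $b$. This gives the factor $2^{-m}$ below, while Lemma 4 gives the factor $1/J$.

**Lemma 6.** *Let $f\in\mathcal H^r$, $e\in\{0,1\}^n$ and $Q=2^{nJ-m}/J$. Then $\Psi_ef$ is uniformly within $C2^{-rJ}$ of a sum of terms*
$$\omega\,\Psi_e\,\xi_l^{\mu}\,\mathbf 1[T=0],\tag{5}$$
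*where $J_0\le l\le J$, $\mu$ is a multi-index with $|\mu|\le d$, and $T$ is a test of level $l$. Moreover:*

1. *there are at most $Ch_l^22^{-h_l}Q$ terms of level $l$;*
2. *at each point, at most $Ch_l^2$ of the terms of level $l$ have $T=0$;*
3. *$|\omega|\le C2^{-rl}$ if $l>J_0$, and $|\omega|\le C$ if $l=J_0$.*

**Proof.** Regard $f$ as a function of $y$ on the cube $\Omega=2^{-J-1}e+[0,\frac12]^n$. On each half-open dyadic cube of side $2^{-l}$ that meets $\Omega$, let $P_l$ be the Taylor polynomial of $f$ of degree $d$ at a point of the intersection. Then $|f-P_J|\le C2^{-rJ}$ on $\Omega$, and
$$P_J=P_{J_0}+\sum_{l=J_0+1}^J(P_l-P_{l-1}).$$

Expand the summand of level $l$, cube by cube, in the monomials $\xi_l^\mu$. Use zero coefficients on cubes that miss $\Omega$. The coefficients of $P_{J_0}$ are bounded. By Taylor's theorem, $\partial^\mu(P_l-P_{l-1})=O(2^{-l(r-|\mu|)})$ at the base point of $P_l$. Hence the coefficients of $P_l-P_{l-1}$ are $O(2^{-rl})$.

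Round each coefficient of level $l$ towards zero to an integer multiple of $2^{-rJ-h_l}$. The total error is $O(2^{-rJ})$. The resulting integers have $O(h_l)$ binary digits if $l>J_0$, and $O(J)=O(h_{J_0}^2)$ digits if $l=J_0$. Expand their positive and negative parts in binary. This writes the rounded summand as a sum of $O(h_l^2)$ functions $\omega\xi_l^\mu\mathbf 1_E$, where $E$ is a union of dyadic cubes of side $2^{-l}$ and $\omega$ satisfies assertion 3.

These cubes correspond to triples $(\alpha_l,\beta,\gamma_l)$. For each value $\gamma^*$ of $\gamma_l$ and each value $\alpha$ of $\alpha_l$, apply Lemma 4 to $\{\beta:(\alpha,\beta,\gamma^*)\in E\}$. For fixed $\gamma^*$ and $j$, use the resulting intercepts $b_j$, as a function of $\alpha$, in (4). We obtain
$$\mathbf 1_E=\sum_{\gamma^*,j}\mathbf 1[T_{\gamma^*,j}=0].$$
At most one of these tests vanishes at any point, which proves assertion 2.

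The string $\alpha_l$ has length $m_l=\min(m,R_0l)\ge m-R_0(J-l)$. The number of tests for $E$ is therefore at most
$$2^{nl-m_l-J_0}\cdot\frac{C2^{J_0}}{J_0}\le C\,2^{-(n-R_0)(J-l)}Q\le C\,2^{-h_l}Q.$$
This proves assertion 1. Multiplying by $\Psi_e$ completes the proof. ∎

It remains to realize the products in (5) with a sigmoidal function that need not be smooth. Ordinary binary digits cannot be used, since they jump. We use a counter whose digits move continuously and whose carries cancel exactly. Write $\delta_u$ for the unit mass at $u$.

**Lemma 7.** *For every integer $b\ge0$ there are numbers $v_1,\dots,v_{3b+1}\in[-1,1]$ and continuous maps $\chi_j:[0,1]\to[0,1]$ with $\chi_j(0)=0$ such that the signed measures*
$$\nu_t=\sum_{j:\,\chi_j(t)>0}v_j\,\delta_{\chi_j(t)}$$
*satisfy $\|\nu_t\|\le1$ and $\|\nu_t-t\delta_1\|\le2^{1-b}$ in total variation, for all $t\in[0,1]$.*

**Proof.** Think of $\chi_j$ as a switch of weight $v_j$, which is off at $0$ and on at $1$. A *neutral move* takes a set of switches of total weight zero, all in the same state, and slides them together to the opposite state. A *step* slides one switch of weight $2^{-b}$ from off to on.

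We claim that, starting with all switches off, there is a sequence consisting of neutral moves and exactly $2^b$ steps. For $b=0$, use one switch of weight $1$. To pass from $b$ to $b+1$, add switches $p,p'$ of weight $2^{-b-1}$ and a switch $p''$ of weight $-2^{-b}$. Replace each old step, which turns on a switch $\tau$, by four moves:

1. turn on $p$;
2. turn on $\tau$ and $p''$ together;
3. turn on $p'$;
4. turn off $p,p',p''$ together.

The first and third are steps, and the other two are neutral. The effect on the old switches is unchanged and the new ones end in the off state. This proves the claim.

Run the sequence continuously so that the time interval $[k2^{-b},(k+1)2^{-b}]$ contains step $k+1$ and otherwise only neutral moves. The measure is constant throughout a neutral move. On this interval it is therefore the restriction to $(0,1]$ of $2^{-b}(k\delta_1+\delta_u)$, for some $u=u(t)\in[0,1]$. Both estimates follow. ∎

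**Lemma 8.** *Let $\varphi$ be bounded and sigmoidal, let $T$ be a test of level $l$, and let $b\ge1$ be an integer and $\eta>0$. There is a sum $F$ of the form (1), with $O(b^n)$ neurons, continuous inner functions and $|a_j|\le1$, such that*
$$\big|F-\Psi_e\,\xi_l^\mu\,\mathbf 1[T=0]\big|\le C2^{-b}\,\mathbf 1[T=0]+\eta .$$

**Proof.** Write $\Psi_e\xi_l^\mu=\prod_ig_i(x_i)$, where $g_i=\psi(2^Jy_i)\xi_{l,i}^{\mu_i}\in[0,1]$. Each $g_i$ is continuous, because the first factor vanishes near the jumps of the second.

The test $T$ is the sum of a function of $x_1,\dots,x_R$ and functions of single coordinates. Each summand is locally constant on the closed set where the relevant numbers $2^Jy_i$ are at least $1/8$ from the integers. Extend each summand continuously from that set, and call the resulting sum $\bar T$. Then $\bar T=T$ wherever $\prod_ig_i\ne0$.

For $\lambda>0$, $\tau\in\mathbb R$ and $u\in[0,1]^n$, put
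$$\pi(t)=\varphi(\lambda(t+\tfrac12))-\varphi(\lambda(t-\tfrac12)),$$
$$\Theta(\tau,u)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\,\pi\Big((n+1)\tau-n+\sum_{i\in S}u_i\Big).$$
The function $\Theta$ is bounded independently of $\lambda$, and it vanishes whenever some $u_i=0$. As $\lambda\to\infty$, we have $\pi(0)\to1$, and $\pi\to0$ uniformly on $|t|\ge1$. Hence $\Theta(0,(1,\dots,1))\to1$, and $\Theta(\tau,u)\to0$ uniformly over nonzero integers $\tau$ and all $u$.

With the data of Lemma 7, define
$$F=\sum_{j_1,\dots,j_n}v_{j_1}\cdots v_{j_n}\,\Theta\big(\bar T,(\chi_{j_1}(g_1),\dots,\chi_{j_n}(g_n))\big)=\int\Theta(\bar T,u)\,d(\nu_{g_1}\otimes\dots\otimes\nu_{g_n})(u).$$
This has the form (1) with $2^{n+1}(3b+1)^n$ neurons.

If some $g_i=0$, then $F=0$, as required. Otherwise $\bar T=T$. If $T\neq0$, then $|F|\le\eta$ for large $\lambda$. If $T=0$, the product measure is within $n2^{1-b}$ of $(\prod_ig_i)\,\delta_{(1,\dots,1)}$, so $|F-\prod_ig_i|\le C2^{-b}+\eta$ for large $\lambda$. ∎

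These lemmas give Theorem 1.

**Proof of Theorem 1.** (a) The function $t_+-(t-1)_+$ is bounded and sigmoidal, so the ReLU case follows from the sigmoidal case.

Take $m=RJ$, so that $Q=2^{(n-R)J}/J$. Apply Lemma 6 for every $e$. Then apply Lemma 8 to each term of level $l$, with $b=\lceil r+1\rceil h_l^2$. The number of neurons is at most
$$C\sum_lh_l^{2n+2}2^{-h_l}Q\le CQ .$$
Assertion 3 of Lemma 6 and the inequality $J\le h_{J_0}^2$ give $|\omega|2^{-b}\le C2^{-rJ-h_l}$ at every level. By assertion 2, the total error is at most $C2^{-rJ}(1+\sum_lh_l^22^{-h_l})+CQ\eta$. This is $O(2^{-rJ})$ for small $\eta$. Choosing $2^J\asymp\varepsilon^{-1/r}$ proves (a).

(b) We use Warren's bound [21] in the following form (see [22]): $S\ge1$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables take at most $(C\Delta S)^P$ sign vectors in $\{-1,0,1\}^S$, with $C$ absolute.

Take $L$ from Lemma 3. We may assume $1\le q\le L^n$. On a translated grid $X+v$, the sum (1) is determined by the $a_j$ and by the values of the $u_{j,W}$ on the projections of the grid. These are $P\le CqL^R$ real numbers, and the formula expressing $F$ through them does not depend on $v$.

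If $\varphi=\sigma$, use the values of $\exp(-u_{j,W})$ as variables in place of those of $u_{j,W}$. Clearing positive denominators turns each of the $L^n$ values of $F$ into a polynomial of degree $O(q)$ with the same sign. There are thus at most $L^{CP}$ patterns.

If $\varphi$ is piecewise polynomial, first record the position of each of the $qL^n$ arguments of $\varphi$ relative to each breakpoint. These are signs of affine functions, so there are at most $L^{CP}$ records. For a fixed record, the values of $F$ are polynomials of bounded degree. The total number of patterns is again at most $L^{CP}$, with a larger $C$. This remains true if the number of breakpoints is polynomial in $L$.

If $\varphi$ is monotone and sigmoidal, round it down to a multiple of $\varepsilon^{A+1}$. This changes $F$ by at most $\varepsilon$ and leaves polynomially many breakpoints, so the preceding count applies.

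In every case Lemma 3 gives $L^n\le CqL^R\log L$, which is (b). ∎

Thus a neuron in the last layer is worth order $\varepsilon^{-R/r}\log(1/\varepsilon)$ bits of information about the target. The count in (b) shows that it cannot carry more, and the construction in (a) uses all of this capacity.

## 3 Proof of Theorem 2

The inner functions must now be affine combinations of a few quantities, which the earlier blocks have to compute. We keep the notation of Section 2 and leave $m$ free until the end.

**Definition 9.** For each $e$, the *continuous features* are $x_i$ and $\psi(2^Jy_i)$, for $1\le i\le n$. The *discrete features* are:

- the single-coordinate summands of $\Gamma_{J_0}$ and of $\Gamma_J$;
- the single-coordinate summands of the integer $I$ whose binary digits are $\alpha_J$;
- $\beta$, $z(\beta)$ and $w(\beta)$;
- if $m\ge1$, the $2^m$ indicators $\mathbf 1[I=k]$, $0\le k<2^m$.

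Apart from the indicators, each feature depends only on one pair $(x_i,e_i)$. Over all $e$ there are therefore at most $10n+6\le12n$ such features, and at most $2^{n+m}$ indicators.

**Lemma 10.** *Fix $B>0$ and put $\eta=2^{-BJ}$. For large $J$, the first $M-1$ blocks can be chosen so that every feature is approximated by some entry of their output. The error is at most $\eta$ everywhere for continuous features, and at most $\eta$ on $\{\Psi_e>0\}$ for the discrete features belonging to $e$. These entries are bounded everywhere by $2^{CJ}$, with $C$ independent of $B$.*

*The blocks have $O(2^J+2^m)$ neurons and weights of size $2^{O(J)}$. They have at most $12n$ channels if $m=0$, and at most $12n+2^{n+m}$ otherwise.*

**Proof.** For each $i$, fix a path of positions from the input $x_i$ through all the blocks, each position lying in the window read by the next. If $i\le R$, let the path pass through the first position of block $M-1$. Give each feature its own channel, and read that channel only along the relevant path. Weight sharing also produces values at the other positions, but these are never used.

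One neuron copies a number approximately, since
$$\big|4\kappa^{-1}(\sigma(\kappa t)-\tfrac12)-t\big|\le C\kappa^2|t|^3.\tag{6}$$
Blocks $1,\dots,M-3$ use (6) to copy the inputs along their paths.

Block $M-2$ computes the features that depend on one coordinate. It copies $x_i$. On $[0,2^J]$, the function $\psi$ differs by $O(2^J\exp(-2^J/8))$ from
$$\sum_{k=0}^{2^J-1}\Big(\sigma\big(2^J(t-k-\tfrac14)\big)-\sigma\big(2^J(t-k-\tfrac34)\big)\Big).$$
A discrete feature of one coordinate is an affine combination of the steps $\mathbf 1[2^Jy_i\ge k]$, $1\le k<2^J$, with coefficients of size $2^{O(J)}$. Replace each step by $\sigma(2^J(2^Jy_i-k))$. The result is bounded by $2^{O(J)}$ everywhere. Where $\psi(2^Jy_i)>0$, each replacement has error at most $\exp(-2^J/8)$. This block has $O(2^J)$ neurons.

Block $M-1$ copies these features. Its first position reads all the summands of $I$, so it approximates each indicator by
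$$\sigma\big(2^J(I-k+\tfrac12)\big)-\sigma\big(2^J(I-k-\tfrac12)\big).$$
This block has $O(2^m)$ neurons.

The copying maps are $1$-Lipschitz, and the other maps have Lipschitz constants $2^{O(J)}$. Taking $\kappa=2^{-B'J}$ with a sufficiently large constant $B'$ makes all the stated errors at most $\eta$. ∎

For the logistic function, each term (5) can be realized from these features by a bounded number of neurons.

**Lemma 11.** *If $B$ is a sufficiently large constant, then for every $f\in\mathcal H^r$ the blocks of Lemma 10 can be completed to a CNN with uniform error $O(2^{-rJ})$. The last block has $O(2^{nJ-m}/J)$ neurons and weights of size $2^{O(J)}$.*

**Proof.** Fix a term (5). We first express its ingredients through the features.

If $l=J_0$, put $T^*=T$. If $l>J_0$, obtain $T^*$ from (4) by replacing the function $\Gamma_l$ with $\Lambda^{l-J}\Gamma_J$. Every function of $\alpha_l$ is a combination of the indicators, or a constant if $m=0$. So $T^*$ is an affine combination of features, and $|T^*-T|\le2^{n+1}/\Lambda$ by (3).

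Write $\Psi_e\xi_l^\mu$ as a product of $n'=n+|\mu|$ factors, each of the form $\psi(2^Jy_i)$ or $\xi_{l,i}=2^ly_i-\lfloor2^ly_i\rfloor$. In the binary expansion of $\lfloor2^ly_i\rfloor$, freeze the digits belonging to $\gamma_l$ at their values in $\gamma^*$. The other digits contribute a function of $\alpha_l$ or a multiple of $\beta$. We obtain affine combinations $g_1,\dots,g_{n'}$ of features that agree with the original factors wherever $T=0$.

Let $\tilde T$ and $\tilde g_i$ be the same combinations of the approximate features. All coefficients in these combinations, and all values of the $\tilde g_i$, are bounded by $2^{CJ}$ with $C$ independent of $B$. Choose $\theta$ with $\sigma^{(n')}(\theta)\ne0$, and use $2^{n'}$ neurons to form
$$U=\frac1{\eta^{n'}\sigma^{(n')}(\theta)}\sum_{S\subseteq\{1,\dots,n'\}}(-1)^{n'-|S|}\,\sigma\Big(\theta+J^2\tilde T+\eta\sum_{i\in S}\tilde g_i\Big).$$
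By the fundamental theorem of calculus,
$$U=\frac{\tilde g_1\cdots\tilde g_{n'}}{\sigma^{(n')}(\theta)}\int_{[0,1]^{n'}}\sigma^{(n')}\Big(\theta+J^2\tilde T+\eta\sum_it_i\tilde g_i\Big)\,dt .$$
The function $\sigma^{(n')}$ is Lipschitz and satisfies $|\sigma^{(n')}(t)|\le C\exp(-|t|)$. For large $B$ we also have $\eta\sum_i|\tilde g_i|\le1$. There are three cases, and in each the constant $C$ is independent of $B$.

- If $\Psi_e(x)=0$, one of the factors $\tilde g_i$ has size at most $\eta$. Hence $|U|\le2^{CJ}\eta$.
- If $\Psi_e(x)>0$ and $T\ne0$, then $|\tilde T|\ge1/2$. Hence $|U|\le2^{CJ}\exp(-J^2/2)$.
- If $\Psi_e(x)>0$ and $T=0$, every $\tilde g_i$ is within $2^{CJ}\eta$ of the corresponding original factor, which lies in $[0,1]$. Hence $|U-\Psi_e\xi_l^\mu|\le CJ^2|T^*-T|+2^{CJ}\eta$.

The last block outputs the sum of the functions $\omega U$ over all terms and all $e$. By Lemma 6 it has $O(Q)$ neurons. Since $Q\le2^{nJ}$ and $|\omega|\le C$, the errors involving $\eta$ or $\exp(-J^2/2)$ add up to $O(2^{-rJ})$ for large $B$.

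The error involving $T^*-T$ occurs only when $l>J_0$ and $T=0$. At any point there are $O(D^3)$ such terms, each with $|\omega|\le C2^{-rJ+rD}$. Their total contribution is at most
$$CD^3J^2\,2^{-rJ+rD}/\Lambda\le CD^3J^22^{-D}\,2^{-rJ}=O(2^{-rJ}).\qquad∎$$

**Proof of Theorem 2.** For the upper bound, choose $2^J\asymp\varepsilon^{-1/r}$ so that the error in Lemma 11 is at most $\varepsilon$. Then $2^{nJ}\asymp H$ and $J\asymp\log H$. Let $m$ be the largest positive integer satisfying
$$12n+2^{n+m}\le c,\qquad m\le R_0J,\qquad 2^m\le(2^{nJ}/J)^{1/2},$$
and let $m=0$ if there is none. In both cases
$$2^m\asymp\min\{c,\ H^{R_0/n},\ (H/\log H)^{1/2}\}.$$
Lemmas 10 and 11 give a network with at most $c$ channels and
$$O\Big(\frac{H}{2^m\log H}+2^m+2^J\Big)$$
neurons. Since $n\ge3$, we have $2^J=O((H/\log H)^{1/2})$. If $R=n$, the term $H^{1-R_0/n}/\log H$ is at most $C2^J$ and is absorbed in the same way. So the number of neurons is at most a constant times the right side of (2). The network has $2^{O(J)}$ weights of size $2^{O(J)}$, so their absolute sum is at most $\varepsilon^{-A}$ for large $A$.

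For the lower bound, let $N=N(\varepsilon,c)$. We may assume $N\le H$. The middle term of (2) follows from Theorem 1(b) if $R<n$, and is trivial if $R=n$.

Pad every block to $N$ neurons. If $c\le N$, pad the intermediate outputs to $c$ channels; the network then has $O(Nc)$ parameters. If $c>N$, compose the output map of each block with the input map of the next; the network is then described by $O(N^2)$ parameters. In either description the parameters have size $\varepsilon^{-O(1)}$. Since the depth is fixed, the output is Lipschitz in the parameters with constant $\varepsilon^{-O(1)}$, uniformly on the cube.

Rounding the parameters to multiples of a fixed power of $\varepsilon$ therefore changes the output by at most $\varepsilon$. The rounded networks number at most $\varepsilon^{-CN\min(c,N)}$ and approximate $\mathcal H^r$ within $2\varepsilon$. Lemma 3 gives
$$N\min(c,N)\log H\ge H/C,$$
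which yields the first and third terms of (2).

Finally, if $R<n/2$ and $c=\infty$, the middle term dominates. Its lower bound did not use any restriction on the weights. ∎

In terms of design, extra channels reduce the number of neurons in inverse proportion until $c$ reaches order $\min\{H^{R/n},(H/\log H)^{1/2}\}$. Beyond that point they do not change its order.

## 4 Examples

### 4.1 Non-overlapping and overlapping CNNs

The table applies Theorem 2 to three networks with $n=64$, $M=3$ and unrestricted channels.

| Kernel lengths | First two strides | Overlap | $R$ | Order of the number of neurons |
|---|---|---|---|---|
| $4,4,4$ | $4,4$ | no | $16$ | $\varepsilon^{-48/r}/\log(1/\varepsilon)$ |
| $8,7,3$ | $4,4$ | yes | $32$ | $\varepsilon^{-32/r}/\sqrt{\log(1/\varepsilon)}$ |
| $4,8,2$ | $4,8$ | no | $32$ | $\varepsilon^{-32/r}/\sqrt{\log(1/\varepsilon)}$ |

The first two rows show a polynomial gain from overlap at the same depth and strides. The third shows that this gain comes entirely from the larger receptive field.

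The two networks used in the experiments of [1] have $(n,R)=(400,2)$ and $(500,1)$. Even with unrestricted channels, Theorem 1 shows that their last logistic layers need order $\varepsilon^{-398/r}/\log(1/\varepsilon)$ and $\varepsilon^{-499/r}/\log(1/\varepsilon)$ neurons, respectively, to approximate $\mathcal H^r$.

### 4.2 Kolmogorov superpositions

Kolmogorov's theorem [23] writes every continuous function on the cube as $\sum_j\Phi_j(\sum_iu_{j,i}(x_i))$ with continuous outer functions $\Phi_j$. Suppose that the $\Phi_j$ must be continuous and piecewise linear, with $q$ pieces in total, while the continuous inner functions are unrestricted.

Such a superposition is a sum (1) of $O(q)$ ReLU neurons with $R=1$. Conversely, each ReLU is an outer function with two pieces. By Theorem 1, the best worst-case error over $\mathcal H^r$ has exact order
$$(q\log q)^{-r/(n-1)}.$$
Compared with the classical spline rate $q^{-r/n}$, complete freedom in the inner functions is worth exactly one variable and one logarithm.

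## 5 Conclusion

We have found the order of the number of hidden neurons that a sigmoidal CNN needs on Hölder classes, including the logarithmic factors. When the receptive field covers less than half of the input, it imposes a polynomial cost that earlier layers, channels and large weights cannot remove. Once it covers half, enough channels give the fully connected order. This cost concerns neurons: the networks built in Section 3 have only $O(H/\log H)$ weights, for every architecture.

The results are asymptotic in $\varepsilon$, with constants that depend on $n$. Theorem 2 does not cover $n=2$, $M\le2$ or fewer than $12n$ channels, and the lower bounds for its first and third terms use the polynomial bound on the weights. For logistic and ReLU neurons, the lower bound of Theorem 1 has none of these restrictions.
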